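\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}
\title{Barriers and Membranes in the Optimal Skorokhod Embedding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider embeddings of a distribution $\nu$ in Brownian motion that maximize $E[g(\tau)]$. Three families of rewards $g$ are known to yield a unique optimizer, which is then a hitting time: concave rewards (Root), convex rewards (Rost), and cave rewards, which are convex-concave with a kink. We prove a converse. Among piecewise smooth rewards, uniqueness for all $\nu$ forces one of these three shapes, and among smooth rewards we determine exactly when it holds. Once the kink of a cave reward is smoothed, there is a $\nu$ for which no optimizer is the hitting time of a Borel set in space-time. The obstruction is a membrane, a curve that absorbs only some of the paths reaching it. We then solve the problem for rewards with strictly convex derivative. The optimizers are characterized by a band in space-time and share one joint law of $(\tau,B_\tau)$. For every $\nu$ with a positive density on a compact interval, it follows that the most skewed embedding with a given variance is a hitting time only at the two extreme variances, those of Root and Rost.
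\end{abstract}

\section{Introduction}

A stopping time $\tau$ of a Brownian motion $B$ embeds a centered distribution $\nu$ if $B_\tau\sim\nu$ and $E[\tau]<\infty$. All embeddings of $\nu$ have the same mean, and a classical problem is to maximize $E[g(\tau)]$ among them. For strictly concave $g$, the unique solution is the first time that $(t,B_t)$ enters Root's barrier \cite{Root,Rost}. For strictly convex $g$, it is the hitting time of Rost's reversed barrier; see \cite{Obloj,CP}. Beiglb\"ock, Cox and Huesmann \cite{BCH} discovered a third family. If $g$ is strictly convex and decreasing up to a time $t_p$, and strictly concave and increasing afterwards, the optimizer is unique and is the exit time of a ``cave'' between a left and a right barrier. Beiglb\"ock, Nutz and Stebegg \cite{BNS} proved dual attainment for general rewards and used it to identify the optimal cave, following work of Cox and Kinsley \cite{CK}. Ghoussoub, Kim and Palmer \cite{GKP} obtained barriers in higher dimensions for Lagrangians that are strictly monotone in time.

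The hypothesis on cave rewards in \cite[Assumption~6.3]{BNS}, also in the weaker form given in a footnote there, forces $g'$ to jump upwards at $t_p$. This paper starts from the question of what happens when that kink is rounded off. More generally, we ask which rewards have a unique optimizer, or an optimal hitting time, for every $\nu$. The results above are sufficient conditions, comparable to the twist condition of optimal transport, and we know of no necessary one. There is a problem with only randomized solutions in \cite[Example~6.19]{BCH}, but its reward is path-dependent and tailored to the target.

Our first results show that the known list of shapes is complete. By Theorem~\ref{th:unique}, a piecewise smooth reward with a unique optimizer for every $\nu$ is concave, convex, or convex-concave with an upward kink. For smooth rewards the theorem gives a necessary and sufficient condition, which is not symmetric: concavity must be strict, whereas a convex reward may have bounded affine pieces. Theorem~\ref{th:nohit} shows that barriers are lost together with uniqueness. For every smoothing of a cave reward, and for every polynomial that is neither convex nor concave on $\R_+$, there is a $\nu$ such that no optimizer is the hitting time of any Borel set. Non-randomized optimizers exist in these examples, but they have to remember the past.

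The reason is visible in the dual problem, where one maximizes $E[g(\tau)-\psi(B_\tau)]$ without constraint. Since $\psi$ is a free function, stopping and continuing can be equally good along a whole curve, with continuing strictly better on both sides. The constraint $\nu$ then prescribes how much mass the curve absorbs. We call such a curve a membrane. To produce one for a given $g$, we place a narrow strip next to a wide one. Near a smooth inflection of $g$, one strip rewards early arrival and the other late arrival, and a fixed point argument turns this conflict into a membrane.

Membranes are not exceptional, and they lead to a new solvable class. Theorem~\ref{th:band} treats all rewards with strictly convex derivative. The optimizers are exactly the embeddings that stop in a certain band $\{l(x)\le t\le r(x)\}$ and may cross it only where it has zero width. The law of $(\tau,B_\tau)$ is unique, which is reminiscent of the subtwist condition in optimal transport \cite{CMN}. If $\nu$ has a positive density, an optimizer can be a hitting time only if it is Root's or Rost's. Those two embeddings minimize and maximize the variance of $\tau$. Corollary~\ref{co:skew} concerns the next moment: for \emph{every} such $\nu$ and \emph{every} intermediate variance, the embeddings of maximal skewness are not hitting times.

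We use three ideas from \cite{BNS}: dual attainment, the computation of the time derivative of the dual value function by shifting a stopping rule, and the use of an initial piece of the path as a source of randomness. The equation for expected local times is familiar from the PDE treatment of barriers, e.g.\ \cite{CW}. Randomized stopping on a null set of states also occurs in equilibria of time-inconsistent problems \cite{BCL}, and numerical evidence for path-dependent optimizers under a constraint on the law of $\tau$ is given in \cite{BM}. Our results have two limitations. Targets are compactly supported, which strengthens Theorem~\ref{th:nohit} and the necessity in Theorem~\ref{th:unique} but restricts the positive statements. Moreover, we do not determine exactly which kinks are large enough for uniqueness; see Remark~\ref{rk:kink}.

Section~\ref{se:primal} fixes the setting and states the converse theorems. Section~\ref{se:dual} develops the tools related to the dual problem, and Section~\ref{se:band} treats band embeddings. Section~\ref{se:membrane} constructs membranes and proves the converse theorems, except for the convex and concave cases, which are in Appendix~\ref{se:affine}.

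\section{The Primal Problem}\label{se:primal}

Let $B$ be a standard Brownian motion and $U$ an independent uniform random variable. Stopping times refer to the completion of $\cF_t=\sigma(U,B_s:s\le t)$, a filtration in which all martingales are continuous. They represent the randomized stopping times of \cite{BNS}, and we identify $\tau$ with $\tau'$ if $(B,\tau)$ and $(B,\tau')$ have the same law. We call $\tau$ \emph{non-randomized} if it is a stopping time of the completed Brownian filtration. It is a \emph{hitting time} if $\tau=\inf\{t>0:(t,B_t)\in R\}$ a.s.\ for a Borel set $R\subseteq(0,\infty)\times\R$. Time is drawn horizontally and the space coordinate is called the level.

Let $\cP$ be the set of centered, compactly supported distributions with no atom at $0$. For $\nu\in\cP$, let $J$ be the convex hull of the support, $I$ its interior, and $\cR(\nu)$ the set of embeddings. Each $\tau\in\cR(\nu)$ is positive and at most the exit time $T$ of $I$. There is exactly one hitting time $\tau_{\rm Root}\in\cR(\nu)$ of a closed set that is closed to the right, and exactly one hitting time $\tau_{\rm Rost}\in\cR(\nu)$ of a closed set that is closed to the left. They are the unique minimizer and maximizer of $E[\tau^2]$; see \cite[Section~2]{BCH} and Appendix~\ref{se:affine}.

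\begin{definition}
A \emph{reward} is a continuous function $g:\R_+\to\R$ which is $C^2$ on the closure of each component of $\R_+\setminus\Sigma$, for a finite set $\Sigma\subseteq(0,\infty)$, and whose second derivative grows at most polynomially. An \emph{optimizer} for $\nu$ is a maximizer of $E[g(\tau)]$ over $\cR(\nu)$.
\end{definition}

Optimizers exist by the weak compactness of $\cR(\nu)$ \cite{BCH}, since $T$ has exponential moments. Adding an affine function to $g$ does not change them.

\begin{theorem}\label{th:unique}
Let $g$ be a reward. If the optimizer is unique for every $\nu\in\cP$, then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $g$ is strictly concave.
\item $g$ is convex and not affine on any half-line.
\item $g$ is not convex, and there is $t_p>0$ such that $g$ is convex on $[0,t_p]$, concave on $[t_p,\infty)$, and $g'(t_p-)<g'(t_p+)$.
\end{enumerate}
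If none of these holds, some $\nu\in\cP$ has a continuum of non-randomized optimizers. Conversely, each of (a) and (b) implies uniqueness for all $\nu\in\cP$. Thus, for $g\in C^1$, uniqueness for all $\nu$ is equivalent to (a) or (b).
\end{theorem}

\begin{theorem}\label{th:nohit}
Let $g\in C^2$ be a reward that is neither convex nor concave, but is strictly convex or strictly concave on some half-line. Then there is $\nu\in\cP$ which has a continuum of non-randomized optimizers, but no optimizer that is a hitting time.
\end{theorem}

The proofs are in Section~\ref{se:membrane}. In the following case the membrane can be written down.

\begin{example}\label{ex:cubic}
Let $g(t)=(t-1)^3$, $r(x)=(1+x^2)/6$ and
\[
H(t,x)=g(t)+3(1-x^2)(t-r(x))^2 .
\]
Direct computation shows that $\partial_tH+\frac12\partial_{xx}H$ depends only on $x$. Hence $E[H(\tau,B_\tau)]$ is constant on $\cR(\nu)$. On $\R_+\times[-1,1]$ we have $H\ge g$, with equality at the levels $\pm1$ and on the parabola $t=r(x)$. Toss a coin to decide whether the parabola is absorbing or ignored, and stop in any case at $\pm1$. This rule is an optimizer for the law $\nu$ that it embeds, and $\nu$ has a positive density on $(-1,1)$. The rule differs from Root's and Rost's, so its second moment differs from theirs. By Theorem~\ref{th:band} below, no optimizer for $\nu$ is a hitting time.
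\end{example}

\section{The Dual Problem}\label{se:dual}

Fix a compact interval $J$ with interior $I$ and a Borel function $\psi:J\to(-\infty,\infty]$. We assume that $\psi$ is bounded below and that every neighborhood of an endpoint contains a point where $\psi$ is finite. Given $x\in J$, write $X=x+B$ and let $T$ be its exit time from $I$. A \emph{rule} is a stopping time $\sigma\le T$. Set
\[
m(t,x)=\sup_\sigma E[g(t+\sigma)-\psi(X_\sigma)],\qquad V=m-g,\qquad w=V+\psi\ge0,
\]
\[
F_\sigma(t)=E[g(t+\sigma)-g(t)]=\int_0^\infty g'(t+s)P\{\sigma>s\}\,ds .
\]
The \emph{contact set} $\cC$ consists of $\R_+\times\partial J$ and the zeros of $w$ in $\R_+\times I$. We use the following standard facts on optimal stopping \cite{ElK}. They remain valid if stopping is restricted to a closed set containing $\R_+\times\partial J$.
\begin{enumerate}[label=(D\arabic*)]
\item $m(t,x)\ge E[m(t+\rho,X_\rho)]$ for every rule $\rho$.
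\item If $\sigma$ is optimal for $(t,x)$ and $\rho\le\sigma$, then conditionally on $\cF_\rho$, the rule $\sigma-\rho$ is optimal for $(t+\rho,X_\rho)$. Moreover, $\sigma$ stops in $\cC$, and $\rho$ is optimal if it stops in $\cC$.
\item The maximum and minimum of two optimal rules are optimal.
\item If $\psi$ is lower semicontinuous, optimal rules exist (by the compactness of randomized stopping times \cite{BC}).
\end{enumerate}
An optimal rule for $(0,0)$ is an optimizer for the law $\nu$ that it embeds, and then all optimizers for $\nu$ are optimal rules. We call a function \emph{caloric} if it solves $(\partial_t+\frac12\partial_{xx})h=0$; it is then smooth, and analytic in $x$.

\begin{lemma}\label{le:cont}
On $\R_+\times I$, the function $m$ is finite, continuous, and locally Lipschitz in $t$.
\end{lemma}

\begin{proof}
For finiteness, stop on leaving an interval at whose endpoints $\psi$ is finite. The functions $F_\sigma$ are locally Lipschitz, uniformly in $\sigma$ and $x$. Let $y<x<z$ in $I$, run $X$ until its exit time $\theta$ from $(y,z)$, and continue with a nearly optimal rule for $(t,y)$ or $(t,z)$. The delay by $\theta$ costs at most $C_tE[\theta(1+\theta)^p]\le C_t'(x-y)(z-x)$, for a suitable $p$. Hence $m(t,x)-C_t'x^2$ is concave in $x$, and continuity follows.
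\end{proof}

A rule $\sigma$ that is optimal at a contact point $(t,x)\in\R_+\times I$ can also be used at any other time. This gives
\begin{equation}\label{eq:shift}
w(t',x)\ge F_\sigma(t')-F_\sigma(t),\qquad t'\ge0 .
\end{equation}
For $g\in C^1$, we call a contact point $(t,x)\in(0,\infty)\times I$ \emph{flexible} if it has an optimal rule $\sigma$ with $E[\sigma]>0$ and $F_\sigma'(t)=0$. The next lemma builds on the shift argument of \cite[Lemma~6.7]{BNS}.

\begin{lemma}\label{le:flex}
Let $g\in C^1$ and let $\rho\le\tau$ be optimal rules for $(0,x)$. Then $(\rho,X_\rho)$ is flexible a.s.\ on $\{0<\rho<\tau\}$.
\end{lemma}

\begin{proof}
If $\sigma$ is optimal for $(s,y)$, then $t\mapsto m(t,y)-E[g(t+\sigma)]$ is minimal at $t=s$. Thus $\partial_tm(s,y)=E[g'(s+\sigma)]$ if the left side exists and $s>0$. By Lemma~\ref{le:cont} and Fubini's theorem, $\partial_tm(s,X_s)$ exists a.s.\ on $\{s<T\}$ for a.e.\ $s$. For such $s$, (D2) yields
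\[
E[g'(\tau)|\cF_s]=\partial_tm(s,X_s)=E[g'(\rho)|\cF_s]\quad\text{on }\{s<\rho\}.
\]
The continuous martingale $E[g'(\tau)-g'(\rho)|\cF_s]$ therefore vanishes at $s=\rho$ on $\{\rho>0\}$. That is, $E[g'(\tau)|\cF_\rho]=g'(\rho)$ there, and we conclude by (D2).
\end{proof}

The following is a simple instance of the internal randomization in \cite[Section~3]{BNS}.

\begin{lemma}\label{le:mix}
Let $\rho$ be a positive, finite stopping time of $|B|$. Let $\tau_0,\tau_1\ge\rho$ be distinct non-randomized optimal rules for $(0,0)$ that are functions of $(\rho,B_{\rho+\cdot})$, and let $\nu_0,\nu_1$ be the laws they embed. For $0<\theta<1$, the law $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ has a continuum of non-randomized optimizers.
\end{lemma}

\begin{proof}
Rank the excursions of $B$ completed by time $\rho$ by their length. Their signs are independent fair coins, independent of $(\rho,B_{\rho+\cdot})$, and so define a uniform variable $\tilde U$. For a set $A\subseteq[0,1]$ of measure $\theta$, use $\tau_1$ on $\{\tilde U\in A\}$ and $\tau_0$ otherwise. Essentially different sets $A$ give different optimizers.
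\end{proof}

We close with two facts from potential theory. First, if $\tau<\infty$ is the hitting time of $R$, then
\begin{equation}\label{eq:carrier}
\begin{gathered}
\text{the law of $(\tau,B_\tau)$ is carried by a $\sigma$-compact set}\\
\text{which is a.s.\ not visited during $(0,\tau)$.}
\end{gathered}
\end{equation}
Indeed, $(\tau,B_\tau)$ lies in the fine closure of $R$, which has the same hitting time as $R$ \cite[Chapters~I--II]{BG}. For the second fact, let $q_s$ be the centered Gaussian density of variance $s$. Given a stopping time $\tau\le\infty$, the function
\begin{equation}\label{eq:hunt}
p(s,y)=q_s(y)-E[q_{s-\tau}(y-B_\tau);\tau<s]
\end{equation}
is the density of $B_s$ on $\{\tau\ge s\}$.

\begin{lemma}\label{le:hit}
Let $\mu$ be a measure on a compact set $D\subseteq(0,\infty)\times\R$ whose time marginal is dominated by Lebesgue measure on an interval of length $\eta$. Then $(t,B_t)$ hits $D$ strictly before $\tau$ with probability at least $\eta^{-1/2}\int p\,d\mu$.
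\end{lemma}

\begin{proof}
The potential $G(t,x)=\int_{s>t}q_{s-t}(y-x)\,\mu(ds,dy)$ is continuous, caloric off $D$ and zero for large $t$, and $0\le G\le\sqrt\eta$. If $\rho$ is the hitting time of $D$, then
\[
\int p\,d\mu=E[G(\rho\wedge\tau,B_{\rho\wedge\tau})-G(\tau,B_\tau)]\le\sqrt\eta\,P\{\rho<\tau\}.\qedhere
\]
\end{proof}

\section{Optimal Band Embeddings}\label{se:band}

In this section $\nu\in\cP$ is fixed and $J$ is the convex hull of its support.

\begin{definition}
A \emph{band} is a set $\cB=\{(t,x)\in\R_+\times I:l(x)\le t\le r(x)\}$, where $0\le l\le r<\infty$ and $l,r$ are lower and upper semicontinuous, respectively. Its \emph{core} is $\{l(x)<t<r(x)\}$ and its \emph{membrane} is $\{l(x)=t=r(x)\}$. We say that $\tau\in\cR(\nu)$ is \emph{governed} by $\cB$ if, almost surely, $(\tau,B_\tau)\in\cB\cup(\R_+\times\partial J)$ and the core is not visited before $\tau$.
\end{definition}

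If $g'$ is strictly convex and monotone, the optimizer is Root's or Rost's. The remaining case is as follows.

\begin{theorem}\label{th:band}
Let $g\in C^2$ be a reward such that $g'$ is strictly convex and not monotone.
\begin{enumerate}[label=(\roman*)]
\item There is a band such that $\tau\in\cR(\nu)$ is an optimizer if and only if it is governed by that band.
\item All optimizers have the same law of $(\tau,B_\tau)$.
\item Let an optimizer $\tau$ be the hitting time of a Borel set $R$. Suppose either that Lebesgue measure on $J$ is absolutely continuous with respect to $\nu$, or that $R$ is closed and $\nu$ has support $J$. Then $\tau=\tau_{\rm Root}$ or $\tau=\tau_{\rm Rost}$.
\end{enumerate}
\end{theorem}

We first draw a consequence. Let $v_-=E[\tau_{\rm Root}^2]$ and $v_+=E[\tau_{\rm Rost}^2]$.

\begin{corollary}\label{co:skew}
Let Lebesgue measure on $J$ be absolutely continuous with respect to $\nu$. Then $v_-<v_+$. For every $v\in(v_-,v_+)$, the maximum of $E[\tau^3]$ over $\{\tau\in\cR(\nu):E[\tau^2]=v\}$ is attained, all maximizers have the same law of $(\tau,B_\tau)$, and none of them is a hitting time.
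\end{corollary}

\begin{proof}
Write $\nu$ as the average of two distinct centered laws and choose between their Root embeddings by a coin toss. This embedding differs from $\tau_{\rm Root}$, so $v_-<v_+$. The constrained maximum is attained by compactness and is concave in $v\in[v_-,v_+]$. Let $a$ be a supergradient at $v$. Then all maximizers are optimizers for $g(t)=t^3-at^2$, and they differ from $\tau_{\rm Root}$ and $\tau_{\rm Rost}$. In particular $g$ is not convex, so $a>0$ and Theorem~\ref{th:band} applies.
\end{proof}

\begin{remark}
The assumption in (iii) cannot be reduced to full support alone. If $\nu$ is purely atomic, then (i) and the polarity of points show that the optimizer is the hitting time of the union of the core and $\R_+\times\partial J$. As in Corollary~\ref{co:skew}, it need not be Root's or Rost's.
\end{remark}

\subsection{Existence of the Band and Uniqueness}

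For $\tau\in\cR(\nu)$, write the law of $B_{t\wedge\tau}$ as $\mu_t=p(t,x)\,dx+\nu_t$, where $\nu_t=P\{\tau\le t,B_\tau\in\cdot\}$ and $0\le p(t,\cdot)\le q_t$. Let
\begin{equation}\label{eq:u}
u(t,x)=\int|x-y|\,\mu_t(dy)-|x|
\end{equation}
be the expected local time at $x$ up to $t\wedge\tau$. It is continuous and vanishes for $x\notin I$. Moreover, $\partial_tu=p$ a.e.\ and $0\le u(t',x)-u(t,x)\le\int_t^{t'}(2\pi s)^{-1/2}ds$ for $t\le t'$ and all $x$.

\begin{proposition}\label{pr:law}
Any two elements of $\cR(\nu)$ governed by the same band have the same law of $(\tau,B_\tau)$.
\end{proposition}

\begin{proof}
Let $\Delta$ denote differences between the two embeddings, extended by zero for $t\le0$. By \eqref{eq:u}, the quantity $\int\Delta u(t',x)\,\Delta\mu_t(dx)$ is symmetric in $(t,t')$. The total variation of $\Delta\mu_t$ is at most $4P\{T>t\}$, so we can integrate in time and obtain
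\begin{equation}\label{eq:energy}
\iint d_h(t,x)\,\Delta\mu_t(dx)\,dt=0,\qquad d_h(t,x):=\frac{\Delta u(t+h,x)-\Delta u(t-h,x)}{2h}.
\end{equation}
We have $\Delta p\in L^2(dt\,dx)$, and $d_h\to\Delta p$ in that space as $h\downarrow0$. Hence the part $\Delta p\,dx$ of $\Delta\mu_t$ contributes $\iint(\Delta p)^2$ in the limit.

Both measures $\nu_t$ vanish on $\{x\in I:t<l(x)\}$ and equal $\nu$ on $\{x\in I:t\ge r(x)\}$. As $|\Delta\nu_t|\le\nu$, the measure $|\Delta\nu_t|(dx)\,dt$ is carried by the core and $\R_+\times\partial J$. There $d_h\to0$ pointwise, because no local time at $x$ accrues during $(l(x),r(x))$. Since $|d_h|\le Ct^{-1/2}$, the part $\Delta\nu_t$ contributes zero in the limit by dominated convergence. Thus \eqref{eq:energy} gives $\Delta p=0$. Then $\Delta u=0$, hence $\Delta\mu_t=0$ and $\Delta\nu_t=0$ for a.e.\ $t$, which determines the joint law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band} (i) and (ii)]
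Adding an affine function, we may assume $g\ge0$. The duality theory of \cite{BNS} (Theorem~5.5, Corollary~4.10, Remark~4.7 and the proof of Lemma~4.8 there) provides a $\nu$-integrable Borel function $\psi:J\to[0,\infty]$ such that $E[g(\sigma)-\psi(B_\sigma)]\le0$ for all $\sigma\le T$, with equality for the optimizers. Thus optimizers are optimal rules in the sense of Section~\ref{se:dual}.

Let $\sigma$ be a rule with $P\{\sigma>\delta\}>0$ for some $\delta>0$. Since $g''$ is continuous and strictly increasing,
\[
F_\sigma'(t')-F_\sigma'(t)\ge P\{\sigma>\delta\}\int_t^{t'}\big(g''(s+\delta)-g''(s)\big)ds,\qquad t<t'.
\]
So $F_\sigma$ is strongly convex on bounded intervals, and $V(\cdot,x)$ is convex as a supremum of convex functions. We have $g'(t)\to\infty$ as $t\to\infty$. Using exit times of intervals, we see that $V(t,x)\to\infty$, locally uniformly in $x\in I$.

Replace $\psi$ on $I$ by the smaller, continuous function $-\min_tV(t,\cdot)$. By (D1), this does not change $m$, and optimal rules remain optimal. The contact set in $\R_+\times I$ is now a band $\cB$, with $[l(x),r(x)]$ the set of minimizers of $V(\cdot,x)$.

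An optimizer $\tau$ stops in $\cC$ by (D2). No point $(t,x)$ of the core has an optimal rule with $E[\sigma]>0$: by \eqref{eq:shift}, the strictly convex function $F_\sigma$ would have an interior maximum on $[l(x),r(x)]$. By (D2) and the optional section theorem, the core is not visited before $\tau$. Hence all optimizers are governed by $\cB$. Proposition~\ref{pr:law} gives (ii), and shows that every embedding governed by $\cB$ is an optimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{th:band} (iii)}

We show that the band is a.s.\ not visited during $(0,\tau)$. The difficulty is that $R$ may omit the membrane over a null set of levels, and the process might pass through these holes.

\emph{Step 1: Where the band can be visited.} Let $M_k$ be the set of $(t,x)\in\cB$ with $1/k\le t\le k$ and
\[
w(t',x)\ge(t'-t)^2/k\quad\text{for all }t'\in[0,k+1].
\]
The Borel set $M=\bigcup_kM_k$ lies in the membrane. It contains all flexible points, by \eqref{eq:shift} and strong convexity. By (D2), Lemma~\ref{le:flex} and the section theorem, all visits to $\cB$ during $(0,\tau)$ take place in $M$.

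If $R$ is closed and $\nu$ has support $J$, then $M\subseteq R$. Indeed, $R\cap\cB$ has points at a dense set of levels, and as the level tends to that of a membrane point, so does the time, by semicontinuity. In this case we can go directly to Step~5.

In the other case, \eqref{eq:carrier} gives a $\sigma$-compact subset of $\cB$ that is not visited during $(0,\tau)$ and has a point at each level in $I$ outside a Lebesgue null set $N$. The band has only one point at each level of $M$. Hence
\begin{equation}\label{eq:visits}
\text{all visits to $\cB$ during $(0,\tau)$ take place in }M':=M\cap(\R_+\times N).
\end{equation}

\emph{Step 2: The time projection of $M'$ is null.} We claim that for $(t,x),(t',x')\in\cB$ with $t<t'$,
\begin{equation}\label{eq:lip}
w(t,x')=V(t,x')-V(t',x')\le|g''(0)|\,|J|\,(t'-t)\,|x-x'| .
\end{equation}
Start $X$ at $x'$. Let $\sigma$ be a rule with finite value, $H$ the hitting time of the level $x$, and $\theta=\sigma\wedge H$. Write $a=E[\psi(X_\sigma);\sigma\le H]$. Dynamic programming gives
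\begin{align*}
F_\sigma(t)-E[\psi(X_\sigma)]&\le F_\theta(t)-a+E[V(t+H,x);H<\sigma],\\
V(t',x')&\ge F_\theta(t')-a+E[V(t'+H,x);H<\sigma].
\end{align*}
The function $V(\cdot,x)$ is nondecreasing on $[t,\infty)$. Moreover, $F_\theta'\ge g''(0)E[\theta]$ and $E[\theta]\le|J|\,|x-x'|$. Subtracting and taking the supremum over $\sigma$ proves \eqref{eq:lip}. For two points of $M_k$, the left side is at least $(t'-t)^2/k$. Thus time is a Lipschitz function of the level on $M_k$, and the null set $N$ is mapped to a null set of times.

\emph{Step 3: A cone condition.} Let $M^*$ be the set of $(t,x)\in M'$ for which there is $\delta>0$ such that
\[
(t',x')\in\cB,\quad 0<t'-t\le\delta\qquad\Longrightarrow\qquad t'-t\le|x'-x|^2 .
\]
Let $(t,x)\in M'\setminus M^*$. There are points $(t+\eta,x')\in\cB$ with $|x'-x|^2<\eta$ and $\eta$ arbitrarily small. The part of $\cB$ with levels between $x$ and $x'$ is compact and connected. It therefore has a lowest point $(s,x(s))$ at each time $s\in[t,t+\eta]$.

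By Step~2 there is a compact set $A\subseteq[t+\eta/2,t+\eta]$ of measure at least $\eta/4$ that contains no time of $M'$. Apply Lemma~\ref{le:hit} to the process started at $(t,x)$, without killing, and to $\mu=\1_A(s)\,ds\,\delta_{x(s)}$. Since $q_{s-t}(x(s)-x)\ge c\eta^{-1/2}$ on $A$, the process hits $\cB\setminus M'$ within time $\eta$ with probability at least $c/4$, where $c>0$ is universal. By Blumenthal's law, $(t,x)$ is regular for $\cB\setminus M'$. In view of \eqref{eq:visits}, the strong Markov property and the section theorem, $M'\setminus M^*$ is not visited during $(0,\tau)$.

\emph{Step 4: The set $M^*$ is polar.} It is a countable union of sets that are bounded away from time $0$ and on which $|t'-t|\le|x'-x|^2$. Over an interval of levels of length $a$, such a set lies in a box of height $a$ and duration $a^2$. That box is hit with probability at most $Ca$. As $N$ can be covered by intervals of arbitrarily small total length, $M^*$ is a.s.\ never hit.

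\emph{Step 5: Conclusion.} During $(0,\tau)$, the continuous path $(t,B_t)$ stays in one of the two disjoint open sets $\{t<l(x)\}$ and $\{t>r(x)\}$. By Blumenthal's law it is a.s.\ the same one. As $\tau$ stops in $\cC$, it is the hitting time of $\{t\ge l(x)\}\cup\{x\notin I\}$ or of $\{t\le r(x)\}\cup\{x\notin I\}$. Thus $\tau=\tau_{\rm Root}$ or $\tau=\tau_{\rm Rost}$. \qed

\section{Construction of Membranes}\label{se:membrane}

Let $T^L_y$ be the exit time from $(0,L)$ of a Brownian motion started at $y$, and let
\[
k_L(s)=\frac4L\sum_{j\text{ odd}}e^{-j^2\pi^2s/(2L^2)},\qquad f(t)=f_L(t)=\int_0^\infty g'(t+s)k_L(s)\,ds .
\]
The kernel $k_L$ is decreasing and has integral $L$. The sine expansion of the heat kernel shows that $P\{T^L_y>s\}\le yk_L(s)$ and that $P\{T^L_y>s\}/y\to k_L(s)$ as $y\downarrow0$, locally uniformly in $L$. Thus $f$ measures the reward earned by excursions into a strip of width $L$. It is continuous, and it is $C^1$ off $\Sigma$ with
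\begin{equation}\label{eq:fprime}
f'(t)=\int_{(t,\infty)}k_L(s-t)\,g''(ds).
\end{equation}
For a narrow strip we write $F^\eps(t,x)=F_{T^\eps_x}(t)$. As $\eps\to0$,
\begin{equation}\label{eq:narrow}
F^\eps(t,x)=x(\eps-x)g'(t)+o(\eps^2),
\end{equation}
uniformly in $x\in[0,\eps]$ and locally uniformly in $t\notin\Sigma$.

\subsection{A Wide and a Narrow Strip}

Fix $L>0$, $c\in\R$ and times $0<s_-<s_0<s_+$ outside $\Sigma$ such that
\begin{equation}\label{eq:window}
f(s_0)<c,\quad\text{and each $s\in\{s_-,s_+\}$ satisfies $g'(s)>g'(s_0)$ or $f(s)>c$.}
\end{equation}
Let $W=(s_-,s_+)$ and, for $\eps>0$,
\[
J=[-L,\eps],\qquad K=[\eps/2,3\eps/4],\qquad Q=W\times(0,\eps).
\]
We consider functions $\psi$ with $\psi(-L)=cL$ and $\psi(0)=\psi(\eps)=0$ which are finite and continuous on $K$ and infinite elsewhere.

\begin{proposition}\label{pr:membrane}
There are a compact interval $W'\subseteq W$ and, for every small $\eps$, a function $\psi$ of this form with the following properties.
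\begin{enumerate}[label=(\roman*)]
\item $m$ is caloric in $Q$, and the first entry into $\cC\setminus Q$ is an optimal rule.
\item $Z:=\cC\cap Q$ is a compact subset of $W'\times K$ with a point at every level in $K$.
\item As $\eps\to0$, uniformly in $x\in[0,\eps)$ and locally uniformly in $t\ge0$,
\begin{equation}\label{eq:lower}
V(t,x)\ge F^\eps(t,x),\qquad V(t,x)\ge(\eps-x)(f(t)-c+o(1)).
\end{equation}
For $t$ in any fixed compact set $H\subseteq W\cap\{f<c\}$ and small $\eps$,
\begin{equation}\label{eq:upper}
V(t,0)=0,\qquad V(t,x)\le F^\eps(t,x)+o(\eps^2).
\end{equation}
Moreover, $V(t,x)\to0$ as $x\uparrow\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Phi$ be the set of continuous $\phi:K\to\R$ with $\phi\ge-(|g'(s_0)|+1)\eps^2$. For $\phi\in\Phi$, take $\psi=\phi$ on $K$, and let $m^\phi$ be the value function when stopping in $Q$ is forbidden. By dynamic programming, $m^\phi$ is caloric in $Q$. We prove (iii) for $V^\phi=m^\phi-g$, uniformly in $\phi$, and then choose $\phi$.

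\emph{Step 1: Lower bounds.} Stop on leaving $(0,\eps)$, or on leaving $(-L,\eps)$. In the second case the level $-L$ is reached with probability $(\eps-x)/(L+\eps)$. This gives \eqref{eq:lower}.

\emph{Step 2: Upper bounds.} Let $\pi(t)=(1+t)^p$, with $p\ge1$ such that $|g'|\le C\pi$. Choose a $C^1$ function $\chi\ge0$ that vanishes near $H$ and satisfies, for some $\eta>0$,
\[
\chi+|\chi'|\le C\pi,\qquad\chi-f+c\ge\eta\pi,\qquad\chi\ge\eta\pi\ \text{ off }W.
\]
Let $\theta$ be the first time that $X$ is in $\{-L,0,\eps\}$, and set
\[
\bar m(t,x)=E\big[g(t+\theta)+\eps\chi(t+\theta)\1_{\{X_\theta=0\}}-cL\1_{\{X_\theta=-L\}}\big].
\]
This function is continuous, and caloric off the level $0$. The bound $P\{T^a_y>s\}\le yk_a(s)$, for $a=L$ and $a=\eps$, gives
\begin{align*}
\limsup_{y\downarrow0}\,(\bar m(t,-y)-\bar m(t,0))/y&\le f(t)-c+C\eps\pi(t),\\
\limsup_{y\downarrow0}\,(\bar m(t,y)-\bar m(t,0))/y&\le-\chi(t)+C\eps\pi(t).
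\end{align*}
For small $\eps$ the sum is negative at all times, so $\bar m$ has a strictly concave kink at the level $0$. The difference between $\bar m$ and a caloric function cannot attain a minimum at such a kink. By the minimum principle, $\bar m$ dominates on every rectangle the caloric function with the same boundary values. Hence $\bar m$ is a supermartingale along the space-time process up to $T$.

Clearly $\bar m\ge g-\psi$ at the levels $-L,0,\eps$. For $x\in K$ and $t\notin W$,
\[
\bar m(t,x)-g(t)\ge\eps\chi(t)/4-C\eps^2\pi(t)\ge-\phi(x)
\]
when $\eps$ is small. Therefore $m^\phi\le\bar m$. This proves \eqref{eq:upper}, since $\chi$ vanishes near $H$ and $P\{T^\eps_x>\delta\}$ is exponentially small for each $\delta>0$. Together with Step~1, it also shows that $V^\phi(t,x)\to0$ as $x\uparrow\eps$.

\emph{Step 3: The fixed point.} Choose $W'=[s_-+\delta,s_+-\delta]\ni s_0$ such that each component of $\overline{W\setminus W'}$ avoids $\Sigma$ and satisfies one of the two inequalities for $s$ in \eqref{eq:window} throughout. By \eqref{eq:narrow}--\eqref{eq:upper} with $H=\{s_0\}$, we have for small $\eps$ and all $\phi\in\Phi$ that
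\begin{equation}\label{eq:edge}
V^\phi(t,x)>V^\phi(s_0,x),\qquad t\in W\setminus W',\ x\in K,
\end{equation}
and that $\phi\mapsto-\min_{t\in W'}V^\phi(t,\cdot)$ maps $\Phi$ into itself. A path started in $W'\times K$ can stop at a level in $K$ only if $T\ge\delta$, and $\sup_xP\{T\ge\delta\}<1$. So this map is a contraction in the supremum norm. Let $\phi$ be its fixed point.

By \eqref{eq:edge}, we have $m^\phi\ge g-\psi$ also in $Q$. Then (D1) for $m^\phi$ shows that $m=m^\phi$, and (ii) follows. By (D4), the restricted problem has an optimal rule. It stops in the closed set $\cC\setminus Q$, so the first entry into that set is optimal by (D2).
\end{proof}

An \emph{arc} is a nondegenerate compact vertical segment, or the graph $\{x=b(t)\}$ of a $C^1$ function on a nondegenerate compact interval. It is \emph{transversal} if it is vertical or if $b'$ has no zero.

\begin{lemma}\label{le:baire}
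Let $D$ be compact and let $\Gamma_1,\Gamma_2,\dots$ be arcs such that the levels of the sets $D\cap\Gamma_i$ cover an interval $K'$. Then $D$ contains a transversal arc with levels in $K'$.
\end{lemma}

\begin{proof}
By Sard's theorem, the critical values of each $b$ form a compact null set. The noncritical part of each arc is a countable union of transversal arcs. By Baire's theorem, the levels of $D\cap\Gamma$ contain a subinterval of $K'$ for one such transversal arc $\Gamma$. A transversal arc meets each level at most once, so $D$ contains a subarc of $\Gamma$.
\end{proof}

In $Q$ and at times outside $\Sigma$, the function $h=\partial_tV=\partial_tm-g'$ is $C^1$, is analytic in $x$, and satisfies
\begin{equation}\label{eq:h}
\partial_th+\tfrac12\partial_{xx}h=-g''.
\end{equation}
It vanishes on $Z$, because $V(\cdot,x)$ is minimal at contact times. Let $N$ be the set of $t\in W'\setminus\Sigma$ with $h(t,\cdot)\equiv0$. Any other zero of $h$ with $t\in W'$ has a finite order $n$ in $x$, and thus lies in $\{\partial_x^{n-1}h=0\ne\partial_x^nh\}$. By the implicit function theorem,
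\begin{equation}\label{eq:cover}
Z\setminus((N\cup\Sigma)\times K)\ \text{ is covered by countably many arcs.}
\end{equation}

We use two configurations.
\begin{description}
\item[Valley.] There are $0<s_-<s_0<s_+$ outside $\Sigma$ with $g'(s_0)<g'(s_\pm)$. We take $L=1$ and $c>\max_{\overline W}f$.
\item[Conflict.] There are $L$ and $t_1\in(0,\infty)\setminus\Sigma$ with $g''(t_1)f_L'(t_1)<0$. We take $c=f(t_1)$ and an interval $W\ni t_1$ such that $\overline W$ avoids $\Sigma\cup\{0\}$ and $g''f'<0$ on $\overline W$. We choose $s_0\in W$ with $f(s_0)<c$.
\end{description}
Condition \eqref{eq:window} holds in both cases. In a conflict, this is because $g'$ increases in the direction in which $f$ decreases.

\begin{lemma}\label{le:arc}
In both configurations, $Z$ contains a transversal arc for small $\eps$. In a conflict, there is moreover an interval $K'\subseteq K$ such that $Z\cap(W\times K')$ is covered by finitely many arcs in $Q$.
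\end{lemma}

\begin{proof}
Consider a valley and let $t\in N$. Then $\partial_{xx}V=-2\partial_tm=-2g'(t)$ on $(0,\eps)$, and $V$ has boundary values zero by Proposition~\ref{pr:membrane}(iii) with $H=W'$. So $V(t,x)=g'(t)x(\eps-x)$. Hence any $t\in N$ that occurs in $Z$ minimizes $g'$ over $N$, and all such times occur at the same levels. One of them suffices to cover these levels, and Lemma~\ref{le:baire} applies by \eqref{eq:cover}.

Consider a conflict. For $t\in N$, \eqref{eq:h} gives $\partial_th(t,\cdot)=-g''(t)\ne0$, so $h$ has no other zeros near $\{t\}\times K$. Thus the closed set $N$ is finite, and Lemma~\ref{le:baire} applies again. Furthermore,
\[
Z_0=(Z\cap\{\partial_xh=0\})\setminus(N\times K)
\]
is compact. Suppose it has a point at every level in $K$. Then it contains a transversal arc, which cannot be vertical. Along this arc $h=\partial_xh=0$, hence $\partial_th=0$ and $\partial_{xx}h=-2g''\ne0$. Near the arc and off it, $h$ therefore has one strict sign. As the arc meets each level only once, $V(\cdot,x)$ is strictly monotone near a contact time. This is impossible.

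So some compact interval $K'\subseteq K$ contains no level of $Z_0$. Near each point of $Z\cap(W\times K')$, the zero set of $h$ is contained in one arc. Compactness completes the proof.
\end{proof}

From now on we start $X$ at $x_0=\eps/4$. Laws of $X_\tau$ are identified with their translates by $-x_0$, which belong to $\cP$. Let $\tau_0$ be the first entry into $\cC\setminus Q$. The process can stay in $(0,\eps/2)$ until time $s_-$ and is not stopped in $Q$. Hence the density $p$ of \eqref{eq:hunt}, for $X$ and $\tau_0$, is continuous and positive in $Q$.

Given a transversal arc $\Gamma\subseteq Z$, let $\tau_1$ be the minimum of $\tau_0$ and the hitting time of $\Gamma$. It is optimal by (D2). We have $P\{\tau_1<\tau_0\}>0$, by positivity of $p$ if $\Gamma$ is vertical and by Lemma~\ref{le:hit} otherwise. Let $\nu_i$ be the law of $X_{\tau_i}$. Lemma~\ref{le:mix}, with $\rho$ the first time that $|B|=\eps/8$, shows that
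\begin{equation}\label{eq:nutheta}
\nu_\theta=(1-\theta)\nu_0+\theta\nu_1\ \text{ has a continuum of non-randomized optimizers}
\end{equation}
for $0<\theta<1$.

\subsection{Proof of Theorem~\ref{th:unique}}

\begin{lemma}\label{le:conflict}
Suppose that the smallest time $t_p$ such that $g$ is concave on $[t_p,\infty)$ lies in $(0,\infty)$, that $g'(t_p-)\ge g'(t_p+)$, and that the measure $g''$ does not vanish on $[t_p,\infty)$. Then there is a conflict.
\end{lemma}

\begin{proof}
By the minimality of $t_p$, there are $t_n\uparrow t_p$ outside $\Sigma$ with $g''(t_n)>0$. In \eqref{eq:fprime}, the integral over $(t_n,t_p)$ tends to zero, because $g''$ is bounded there and $k_L$ is integrable. Since $k_L$ is decreasing and $g''\le0$ on $[t_p,\infty)$,
\[
\limsup_nf'(t_n)\le\int_{[t_p,\infty)}k_L(s)\,g''(ds)<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Convex and concave rewards are treated in Appendix~\ref{se:affine}. Let $g$ be neither, and suppose that (c) fails. If there is no valley, then $g'$ is first nondecreasing and then nonincreasing. With $t_p$ as in Lemma~\ref{le:conflict}, we then have $0<t_p<\infty$, and $g$ is convex on $[0,t_p]$. The other two hypotheses of that lemma hold because (c) fails and $g$ is not convex. So there is a valley or a conflict, and \eqref{eq:nutheta} applies.
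\end{proof}

\begin{remark}\label{rk:kink}
The proof shows that uniqueness for all $\nu$ requires $g''f_L'\ge0$ off $\Sigma$, for every $L$. A conflict survives the addition of $a(t-t_p)^+$ for small $a>0$, so (c) alone is not sufficient. For the cave rewards of \cite[Assumption~6.3]{BNS}, uniqueness holds by \cite[Proposition~6.4]{BNS}. We do not know the exact condition between these two cases.
\end{remark}

\subsection{Proof of Theorem~\ref{th:nohit}}

Contact points outside $Q$ might allow a different optimizer to avoid the membrane. We exclude this by choosing the conflict in general position. Lemma~\ref{le:conflict}, applied to $g$ or $-g$, provides a conflict at some time $t_1$. Fix $t_*>t_1$ such that $g'$ is strictly monotone on $[t_*,\infty)$.

\begin{lemma}\label{le:generic}
The conflict $(t_1,L)$ can be chosen such that no $t\in[0,t_*]$ satisfies any of the following:
\begin{enumerate}[label=(\arabic*)]
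\item $g'(t)=g'(t_1)$ and $g''(t)=0$;
\item $g'(t)=g'(t_1)$, $f(t)=f(t_1)$ and $t\ne t_1$;
\item $f(t)=f(t_1)$ and $f'(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Being a conflict is an open condition on $(t_1,L)$, and $g'$ and $f$ are local diffeomorphisms at $t_1$. By Sard's theorem, a small change of $t_1$ excludes (1). Only finitely many $t\in[0,t_*]\setminus\{t_1\}$ then have $g'(t)=g'(t_1)$.

For such a $t$, let $\varphi$ be the Laplace transform of $g'(t+\cdot)-g'(t_1+\cdot)$. The difference $f_L(t)-f_L(t_1)$ is a positive multiple of the analytic function $\sum_{j\text{ odd}}\varphi(j^2\lambda)$ at $\lambda=\pi^2/(2L^2)$. If that function vanished identically, the finite number $a=\sup_{\lambda\ge1}\lambda|\varphi(\lambda)|$ would satisfy
\[
a\le a\sum_{j\ge3\text{ odd}}j^{-2}=a(\pi^2/8-1).
\]
Then $a=0$ and $g'$ would be eventually periodic, which it is not. Thus a small change of $L$ excludes (2).

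By compactness and the local injectivity of $g'$ at $t_1$, both (1) and (2) remain excluded under small changes of $t_1$. A final application of Sard's theorem excludes (3).
\end{proof}

\begin{lemma}\label{le:rigid}
For this conflict and small $\eps$, all flexible points lie in $Q$.
\end{lemma}

\begin{proof}
Otherwise there are $\eps_n\downarrow0$ and flexible points $(t_n,x_n)\notin Q$, with corresponding rules $\sigma_n$. Here $x_n=0$ or $x_n\in K$. Since $E[g'(t_n+\sigma_n)]=g'(t_n)$, we have $t_n\le t_*$. We may assume $t_n\to t$.

\emph{Step 1: The limit of $F_{\sigma_n}$.} Let $\Lambda$ be the local time of $X$ at $0$. As $\sigma_n$ does not stop in $(-L,0)$, the compensation formula for excursions gives
\begin{equation}\label{eq:exc}
F_{\sigma_n}(t')=E\int_0^{\sigma_n}g'(t'+s)\1_{\{X_s>0\}}\,ds+\frac12E\int_0^{\sigma_n}f(t'+s)\,d\Lambda_s .
\end{equation}
Similarly, $E[\sigma_n]=E[A_{\sigma_n}]$ for $A_s=\int_0^s\1_{\{X_r>0\}}dr+\frac L2\Lambda_s$.

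Let $a_j$ be the supremum of $E\int_0^Ts^j\,dA_s$ over all starting levels. The Green function of $(-L,\eps_n)$ is at most $2\eps_n$ on $[0,\eps_n]$, so $a_0=O(\eps_n)$. Writing $s^j=\int_0^sj(s-r)^{j-1}dr$ and using the Markov property at $r$, we obtain for every rule $\sigma$ that
\[
E\int_0^\sigma s^j\,dA_s\le j\,a_{j-1}E[\sigma],\qquad j\ge1.
\]
Thus $a_j=O(\eps_n)$ for all $j$, and the probability measures $E[\1_{\{s<\sigma_n\}}dA_s]/E[\sigma_n]$ tend to $\delta_0$ with all moments.

Let $\alpha_n$ be the fraction of $E[\sigma_n]$ spent in $(0,\eps_n)$, and assume $\alpha_n\to\alpha$. By \eqref{eq:exc},
\[
F_{\sigma_n}/E[\sigma_n]\to G:=\alpha g'+(1-\alpha)f/L
\]
locally uniformly, together with the first derivatives. Flexibility and \eqref{eq:shift} yield
\begin{equation}\label{eq:G}
G'(t)=0,\qquad G(t)\ge G(t')\ \text{ if $t'$ is a limit of contact times at the levels }x_n.
\end{equation}

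\emph{Step 2: The case $x_n=0$.} By Tanaka's formula, the expected local time at any level is at most $E[\Lambda_{\sigma_n}]$. Hence $\alpha_n\le2\eps_n/L$ and $\alpha=0$. So $f'(t)=0$. As $V(t_n,0)=0$, \eqref{eq:lower} gives $f(t)\le c$. By \eqref{eq:upper}, every $s\in W$ with $f(s)<c$ is a contact time at the level $0$ for large $n$, so $f(t)\ge f(s)$. Letting $s\to t_1$, we get $f(t)=f(t_1)$, which is excluded by (3).

\emph{Step 3: The case $x_n\in K$.} Now $t\notin W$. Let $t'$ be any limit of contact times at the levels $x_n$. Such times minimize $V(\cdot,x_n)$. Compare \eqref{eq:lower} at these times with \eqref{eq:upper} at $s\in W\cap\{f<c\}$, use \eqref{eq:narrow}, and let $s\to t_1$. This gives
\begin{equation}\label{eq:quadrant}
g'(t')\le g'(t_1),\qquad f(t')\le f(t_1).
\end{equation}
In $\overline W$ these inequalities hold only at $t_1$. By Proposition~\ref{pr:membrane}(ii), $t_1$ is therefore such a limit, and $G(t)\ge G(t_1)$. Combining this with \eqref{eq:quadrant} for $t'=t$,
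\[
\alpha\,(g'(t)-g'(t_1))=0=(1-\alpha)(f(t)-f(t_1)).
\]
Recall that $G'(t)=0$. We obtain (1) if $\alpha=1$, (2) if $0<\alpha<1$, and (3) if $\alpha=0$. All three are excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nohit}]
Fix a small $\eps$. Let $K'$ be as in Lemma~\ref{le:arc}, with covering arcs $\Gamma_1,\dots,\Gamma_n$. By Lemma~\ref{le:baire}, we may define $\tau_1$ with a transversal arc $\Gamma\subseteq Z$ whose levels lie in $K'$. In view of \eqref{eq:nutheta}, it suffices to show that no optimizer for $\nu_\theta$ is a hitting time when $\theta$ is small.

The law of $X_{\tau_1}$ on $\{\tau_1<\tau_0\}$ is absolutely continuous. This is clear if $\Gamma$ is vertical. Otherwise the hitting time of $\Gamma$ has a density, by the Cameron--Martin theorem applied to $X-b$, and $b$ is a diffeomorphism. Hence $\kappa=(\nu_1-\nu_0)^+$ is absolutely continuous and carried by $K'$. It is nonzero because $E[\tau_1]<E[\tau_0]$. Let $\delta>0$ be the Lebesgue measure of $\{d\kappa/dx>0\}$.

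Let $\tau$ be an optimizer for $\nu_\theta$, and thus an optimal rule. By (D3), Lemma~\ref{le:flex} and Lemma~\ref{le:rigid}, we have $(\tau_0,X_{\tau_0})\in Q$ on $\{\tau_0<\tau\}$, so this event is null. For the same reason, $(\tau,X_\tau)\in Z$ on $\{\tau<\tau_0\}$. From the compact set $Z$, the expected exit time of $Q$ is at least some $c_1>0$. Therefore
\begin{equation}\label{eq:small}
c_1P\{\tau<\tau_0\}\le E[\tau_0-\tau]=\theta E[\tau_0-\tau_1].
\end{equation}

Suppose that $\tau$ is a hitting time. By \eqref{eq:carrier}, the law of $(\tau,X_\tau)$ on $\{\tau<\tau_0\}$ is carried by a $\sigma$-compact set $R'\subseteq Z$ that is not visited before $\tau$. The law of $X_\tau$ on that event dominates $(\nu_\theta-\nu_0)^+=\theta\kappa$. So the levels of $R'$ in $K'$ have Lebesgue measure at least $\delta$, and the levels of some $R'\cap\Gamma_i$ have measure at least $\delta/n$.

If $\Gamma_i$ is vertical, $R'$ is hit before $\tau_0$ with probability at least $(\delta/n)\min_{\Gamma_i}p$. If $\Gamma_i$ is the graph of $b$, the times of $R'\cap\Gamma_i$ have measure at least $\delta/(n\max|b'|)$, and Lemma~\ref{le:hit} applies to compact subsets. In both cases $P\{\tau<\tau_0\}\ge c_2$ for a constant $c_2>0$ that does not depend on $\theta$ or $\tau$. This contradicts \eqref{eq:small} for small $\theta$.
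\end{proof}

\appendix
\section{Appendix: Convex and Concave Rewards}\label{se:affine}

We complete the proof of Theorem~\ref{th:unique}. For strictly concave $g$, uniqueness is part of \cite[Section~2.1]{BCH}. Three cases remain.

\emph{Concave rewards that are affine on an interval.} After adding an affine function, $g$ is maximal on some $[a,b]$ with $0<a<b<\infty$. Take $J=[-1,1]$ and $\psi=0$. Both $T\wedge a$ and $T\wedge b$ maximize $g$ pathwise on $[0,T]$. Lemma~\ref{le:mix} applies with $\rho=T\wedge a$.

\emph{Convex rewards that are affine on a half-line.} We may assume that $g$ is nonincreasing, and constant on $[a,\infty)$ for some $a>0$. Take $J=[-1,1]$, with $\psi=0$ on $\{-1,1/2,1\}$ and $\psi=\infty$ elsewhere. The exit time $\tau_1$ of $(-1,1/2)$ is an optimal rule. So is the rule $\tau_0$ that equals $\tau_1$ on $\{\tau_1<a\}$ and $T$ otherwise. Lemma~\ref{le:mix} applies with $\rho$ the first time that $|B|=1/4$.

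\emph{Convex rewards that are not affine on any half-line.} By \cite{CP}, $\rho=\tau_{\rm Rost}$ is the exit time of an open set $D\subseteq(0,\infty)\times I$ whose sections $D_t$ are intervals containing $0$ and increasing in $t$. For $\tau\in\cR(\nu)$, let $d=u^\tau-u^\rho$ be the difference of the functions \eqref{eq:u}. In the sense of distributions,
\[
\partial_td-\tfrac12\partial_{xx}d=\nu^\rho_t-\nu^\tau_t .
\]
On $D_t$ we have $\nu^\rho_t=\nu\ge\nu^\tau_t$, so $d$ is a supersolution in $D$. Off $D$ we have $u^\rho=0$ and hence $d\ge0$. The minimum principle gives $d\ge0$ everywhere. Since $\int d(t,x)\,dx=E[\tau\wedge t]-E[\rho\wedge t]$ and $E[\tau]=E[\rho]$,
\[
E[g(\rho)]-E[g(\tau)]=\iint d(t,x)\,dx\,g''(dt)\ge0 .
\]
If $\tau$ is an optimizer, it follows that $d(t,\cdot)=0$ for arbitrarily large $t$. By the strong minimum principle, $d=0$ throughout $D$. Thus $\nu^\tau_t=\nu$ on $D_t$, that is, $P\{\tau>t,B_\tau\in D_t\}=0$, for a.e.\ $t$. As $D$ is open, $(\tau,B_\tau)\notin D$ almost surely. Hence $\tau\ge\rho$, and equality of the means gives $\tau=\rho$. \qed

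\end{document}
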